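# Online Inverse Integer Linear Optimization over a General Weight Space: Cubic Mistake Bounds and Their Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inverse linear optimization, the learner chooses each prediction from a given convex weight space $\Theta\subset\mathbb R^d$. The mistake bounds of Kitaoka (2026) allow any $\Theta$, but they depend on a margin that is estimated only for the ball and the simplex. On those two sets, cutting planes make $O(d^2\log(dm))$ mistakes on integer programs whose coordinates have range at most $m$. We show that no deterministic learner extends this guarantee to every $\Theta$. For $m\ge d^{\delta}$ with fixed $\delta>0$, the optimal number of mistakes over the worst convex weight space has order exactly $d^3\log m$. For 0/1 programs and for totally unimodular constraints it lies between $\Omega(d^3/\log d)$ and $O(d^3)$. For M-convex sets it has order $d^2$, against $O(d\log d)$ on the simplex. The cubic lower bound persists for randomized learners that use small-gradient skipping, even on a fixed sequence of states, whereas a randomized learner that does not skip avoids it.

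## 1. Introduction

Online inverse linear optimization asks a learner to imitate an agent who maximizes an unknown linear objective (Bärmann et al., 2017). In each round the learner announces a weight from a set $\Theta$, and it makes a mistake if the action induced by that weight differs from the agent's. The set $\Theta$ describes the objectives that are acceptable as explanations, for example through sign, order or ratio constraints. Kitaoka (2026) introduced small-gradient skipping (SGS) and proved mistake bounds independent of the horizon for every compact convex $\Theta$.

However, those bounds involve a uniform margin, whose explicit estimates cover only the ball and the simplex. For other $\Theta$ the margin can be arbitrarily small, even for 0/1 programs. One might expect a better algorithm to remove this defect, since a smaller weight space leaves fewer objectives to distinguish. We show that a smaller weight space can make the problem harder by a factor of $d$.

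This paper makes three contributions.

- **A tight cubic bound for integer programs.** We construct a polytope inside the simplex on which every deterministic learner makes $\Omega(d^3\log m)$ mistakes, for $m\ge d^\delta$. Two actions per round suffice. An SGS learner matches this bound on every $\Theta$, with no dependence on the margin (Theorems 5.1 and 5.2).
- **Bounds by problem class.** The loss occurs in each of the classes treated by Kitaoka (Theorems 6.1 and 6.2, and Table 1).
- **The price of skipping.** For $m=d$, randomized SGS learners need $\Omega(d^3)$ expected mistakes on a fixed sequence. Without skipping, $O(d^2\log d)$ suffice (Theorem 5.3).

**Table 1.** Mistakes of deterministic learners. In the first two rows, $m\ge d^\delta$ for a fixed $\delta>0$. The second column follows from known results (Remark A.1).

| Feasible sets | Ball or simplex | Worst $\Theta$: lower bound | Every $\Theta$: upper bound |
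|---|---|---|---|
| Integer, ranges at most $m$ | $O(d^2\log m)$ | $\Omega(d^3\log m)$ | $O(d^3\log m)$ |
| $Ax\le b(s)$, Graver norm at most $m$ | $O(d^2\log m)$ | $\Omega(d^3\log m)$ | $O(d^3\log m)$ |
| 0/1, or $A$ totally unimodular | $O(d^2\log d)$ | $\Omega(d^3/\log d)$ | $O(d^3)$ |
| M-convex or M$^\natural$-convex | $O(d\log d)$ | $\Omega(d^2)$ | $O(d^2)$ |

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 builds the weight space. Sections 5 and 6 state the results, which are proved in the appendices.

## 2. Related work

**Learning from counterexamples.** With two actions per round, the problem is proper learning of a halfspace from equivalence queries (Angluin, 1988). For unrestricted weights on the grid $\{0,\dots,m\}^d$, Maass and Turán (1994a) proved the bounds $\Omega(d^2\log(m+1))$ and $O(d^2\log(dm))$. To our knowledge, the former was the best lower bound for integer programs of bounded range on any convex weight space. No argument that also applies to improper learners can improve it, because halving makes $O(d^2\log(m+1))$ mistakes. Our upper bound adapts the centerpoint method of Maass and Turán (1994b). The new point is that the extra factor $d$ in that method is necessary on the integer grid once the weights are constrained.

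Helly-type obstructions to proper learning go back to Angluin's class of singletons and are studied in general by Hanneke et al. (2021). Braverman et al. (2026) avoid them by restricting the adversary. Our construction repeats such an obstruction about $d^2$ times in $d$ coordinates. It uses widely separated scales, as do the tropical constructions of Allamigeon et al. (2018), and the classical lifting of points to a parabola.

**Online inverse optimization.** The regret bounds of Kitaoka (2026) have since been improved. Under Euclidean normalization, Cai et al. (2026) obtain $O(d)$, and Sakaue (2026) and Gupta et al. (2026) obtain the optimal $O(\sqrt d)$. A regret bound does not limit the number of mistakes, since a mistake may cost arbitrarily little. For M-convex sets and unrestricted weights, Oki and Sakaue (2026) give a simple learner with $\binom d2$ mistakes and a center-of-gravity learner with $O(d\log d)$. Theorem 6.2 shows that only the first guarantee extends to all weight spaces.

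## 3. Problem setting

We use the model of Kitaoka (2026). A compact convex set $\Theta\subset\mathbb R^d$ is known and $\theta^*\in\Theta$ is unknown. In round $t$ the learner chooses $\hat\theta^t\in\Theta$. A state $s^t$ with a finite action set $X(s^t)\subset\mathbb Z^d$ then arrives. A fixed deterministic oracle returns an extreme maximizer $\hat x^t$ of $\langle\hat\theta^t,\cdot\rangle$ over $X(s^t)$.

The learner observes the state and the maximizer $x^t$ of $\langle\theta^*,\cdot\rangle$, which is assumed unique. We write $K$ for the number of rounds with $\hat x^t\ne x^t$. An **SGS learner** changes neither its prediction nor its internal state in a round without a mistake.

We consider three classes of action sets.

1. **Range $m$.** Any two actions of a state differ by at most $m$ in each coordinate.
2. **Graver norm $m$.** Here $X(s)=\{x\in\mathbb Z^d:Ax\le b(s)\}$ for a fixed integer matrix $A$, and the Graver basis of $[A\mid \mathrm{Id}]$ has $\ell_\infty$ norm $C_g\le m$. The Graver basis consists of the $\sqsubseteq$-minimal nonzero integer kernel vectors, where $g\sqsubseteq g'$ means $g_ig'_i\ge0$ and $|g_i|\le|g'_i|$ for all $i$.
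3. **M$^\natural$-convex.** For $x,x'\in X(s)$ with $x_i>x'_i$, there is $j$ with $j=0$ or $x_j<x'_j$ such that $x-e_i+e_j$ and $x'+e_i-e_j$ lie in $X(s)$. Here $e_0=0$. The set is M-convex if $j\ne0$ can always be chosen.

**Cuts.** We identify an integer vector $g$ with the linear form $g(\theta)=\langle\theta,g\rangle$. To **present** $g$ is to use the action set $\{g_+,g_-\}$, which consists of the positive and negative parts of $g$. The cut is **valid** if $g(\theta^*)>0$. A valid cut causes a mistake whenever $g(\hat\theta^t)<0$. Finitely many valid cuts satisfy Kitaoka's uniform margin assumption, with witness $\theta^*$.

## 4. Construction: a weight space that reuses its scales

The construction has $q$ stages. Each stage forces about $n^2\ell$ mistakes, but adds only four coordinates. Three devices make this possible.

- **Scales.** A stage hides a ranking of $n$ columns, and a column of lower rank has a much larger scale. Averaging over rankings therefore cannot make all the columns look highly ranked.
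- **Diagonals.** One coordinate stores a digit for column 1, a digit for column 2 in the next stage, and so on. Subtracting the digits already revealed exposes the next one.
- **Seals.** A tiny weight on a rejected outcome could spoil this subtraction. Two cuts per stage reduce such weights to any prescribed level.

### 4.1 The vertices

Fix positive integers $n,q,\ell$, and set
$$Q=2^\ell,\qquad N=(n+1)Q,\qquad B=4nN+1.$$
An **outcome** consists of a permutation of $\{1,\dots,n\}$, whose values we call ranks, and $n$ keys in $\{0,\dots,Q-1\}$. A **scenario** $\omega$ is a sequence of $q$ outcomes. Write $\pi_{k,i}$ and $\kappa_{k,i}$ for the rank and key of column $i$ in stage $k$. Define digits in $\{0,\dots,N-1\}$ by
$$a^+_{k,i}=Q\pi_{k,i}+\kappa_{k,i},\qquad a^-_{k,i}=Q\pi_{k,i}+Q-1-\kappa_{k,i}.$$

For a small $\varepsilon>0$, the vector $\theta(\omega)$ has the following positive coordinates:
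$$
\begin{aligned}
z_i&=B^{-E_i},\quad E_i=i(n+1)^q+\sum_{k=1}^q\pi_{k,i}(n+1)^{q-k} &&(1\le i\le n),\\
y^\pm_j&=\frac{z_n}{B}+\sum_{(k,i):\,k-i=j}a^\pm_{k,i}z_i &&(1-n\le j\le q-1),\\
u_k&=\sum_{i=1}^na^+_{k,i}\varepsilon^i,\qquad w_k=u_k^2 &&(1\le k\le q),\\
v_j&=\varepsilon^j &&(1\le j\le 2n+1).
\end{aligned}
$$
Let $P$ be the convex hull of all the vectors $\theta(\omega)$. We use the same letters for the coordinate functions.

### 4.2 The cuts

A **history** $h$ for stage $k$ specifies the outcomes of stages $1,\dots,k-1$. Given $h$, for $1\le i,p\le n$ and $1\le c<Q$ define
$$
\begin{aligned}
r_i^\pm&=y^\pm_{k-i}-\sum_{1\le j<\min(k,i)}a^\pm_{k-j,i-j}\,z_{i-j},\\
f^+_{i,p,c}&=r_i^+-(pQ+c)z_i,\\
f^-_{i,p,c}&=r_i^--(pQ+Q-c)z_i.
\end{aligned}
$$
The sum $\Gamma_{i,p}=f^+_{i,p,c}+f^-_{i,p,c}$ does not depend on $c$. The **seals** of $h$ are, for each $j<k$, the two forms
$$
u_j-\sum_ia^+_{j,i}v_i+v_{2n+1},\qquad
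\sum_{i,i'}a^+_{j,i}a^+_{j,i'}v_{i+i'}-w_j+v_{2n+1}.
$$
In the seals and in the forms $f^\pm$, the coefficients of the $z$ and $v$ coordinates are integers of absolute value at most $nN^2$. All other coefficients lie in $\{0,\pm1\}$.

**Lemma 4.1 (Valid cuts).** If $\omega$ extends $h$, the following hold at $\theta(\omega)$.

1. Every seal of $h$ is positive.
2. If $\pi_{k,i}>p$, both $f^+_{i,p,c}$ and $f^-_{i,p,c}$ are positive.
3. If $\pi_{k,i}=p$, then $f^+_{i,p,c}>0$ when $\kappa_{k,i}\ge c$, and $f^-_{i,p,c}>0$ when $\kappa_{k,i}<c$.

**Lemma 4.2 (A violated cut exists).** For sufficiently small $\varepsilon$, the following holds for every history $h$, every $p$, and every set $I$ of $n-p+1$ columns. If no seal of $h$ is negative at $\theta\in P$, then $\Gamma_{i,p}(\theta)<0$ for some $i\in I$.

We fix such an $\varepsilon$ from now on.

**Proposition 4.3.** For every deterministic learner with predictions in $P$, there are a scenario $\omega$ and a sequence of $q\ell n(n+1)/2$ cuts, all valid for $\theta(\omega)$, on which every round is a mistake. Each cut is a seal or a form $f^\pm_{i,p,c}$.

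See Appendix B for the proofs.

## 5. Main results: cubic mistake bounds

**Theorem 5.1 (Upper bound without a margin).** For every $\Theta$ and every integer $m\ge1$, there is a deterministic SGS learner with
$$K\le(d+1)d^2\log(2m+1)$$
on all instances of range $m$. The same holds for Graver norm $m$.

**Theorem 5.2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. For all integers $d\ge500$ and $m\ge1$, there is a polytope $\Theta$ inside the probability simplex on which every deterministic learner can be forced to make
$$K\ \ge\ c_0\,\frac{d^3\log(m+1)}{\lceil \log d/\log(m+1)\rceil}\tag{1}$$
mistakes. Every action set consists of two points of $\{0,\dots,m\}^d$.

For $m\ge d^\delta$ the denominator is at most $\lceil1/\delta\rceil$, so the two theorems match up to a constant. For $m=1$ they differ by a factor $O(\log d)$. On the same instances, a learner allowed to predict anywhere in the simplex makes only $O(d^2\log(dm))$ mistakes. The additional cost thus comes from the requirement $\hat\theta^t\in\Theta$.

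**Theorem 5.3 (The price of skipping).** Suppose that $\theta^*$ and the states are fixed before the learner draws its random bits.

1. For every $\Theta$, some randomized learner has $\mathbb E K\le d^2\log(2m+1)$ on all instances of range $m$.
2. For $m\ge d\ge500$ and the polytope of Theorem 5.2, every randomized SGS learner has $\mathbb EK=\Omega(d^3)$ on some instance of range $m$.

The proofs are in Appendices A, C and D.

## 6. Bounds by problem class

**Theorem 6.1 (Linear inequalities).** For $d\ge1001$ and $m\ge1$, there are a fixed matrix $A$ with $C_g\le m$ and a polytope inside the simplex for which (1) holds with a smaller absolute constant. For $m=1$, the matrix is totally unimodular.

**Theorem 6.2 (M-convex and M$^\natural$-convex sets).** Let $d\ge3$.

1. For every $\Theta$, some deterministic SGS learner makes at most $\binom d2$ mistakes on M-convex sets and at most $\binom{d+1}2$ on M$^\natural$-convex sets.
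2. On some polytope inside the simplex, every deterministic learner can be forced to make $\binom{\lceil d/2\rceil}2$ mistakes with action sets of the form $\{e_i,e_j\}$.

See Appendix E for both proofs.

## 7. Conclusion

Mistake bounds for online inverse integer optimization can be freed from the margin on every convex weight space. For ranges $m\ge d^\delta$, the best such bound has order $d^3\log m$, a factor $d$ above the bound for the ball and the simplex. Randomization removes this factor on fixed sequences, but learners that skip still need cubically many mistakes.

Two questions remain.

- **Small ranges.** For 0/1 programs, a factor $\log d$ separates our bounds.
- **Description length.** Our polytope has exponentially many vertices and doubly exponentially small coordinates, and the learner of Theorem 5.1 is not efficient. We do not know whether the cubic lower bound holds for weight spaces of polynomial description length.

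## Appendix A. The upper bound (proof of Theorem 5.1)

**Step 1 (each mistake yields a short cut).** After a mistake, the learner can find a nonzero integer vector $g$ with $\|g\|_\infty\le m$ such that $x^t-g$ and $\hat x^t+g$ are feasible.

For range $m$, take $g=x^t-\hat x^t$. For Graver norm $m$, append slack coordinates to $x^t-\hat x^t$. The resulting kernel vector dominates some Graver element in the order $\sqsubseteq$ (see Onn, 2010). Let $g$ consist of the first $d$ coordinates of that element. The slacks of $x^t-g$ and $\hat x^t+g$ lie between those of $x^t$ and $\hat x^t$, so both points are feasible.

The optimality of $\hat x^t$ and the unique optimality of $x^t$ now give
$$g(\hat\theta^t)\le0<g(\theta^*).\tag{2}$$

**Step 2 (finitely many candidates).** A family of $H$ linear forms on $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom Hj\le(2H+1)^d$ sign patterns in $\{-,0,+\}^H$. This is the standard bound on the number of faces of a hyperplane arrangement. Up to sign, there are $H=((2m+1)^d-1)/2$ possible vectors $g$. Choose one point of $\Theta$ for each pattern that occurs in $\Theta$. This gives at most $(2m+1)^{d^2}$ candidates.

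**Step 3 (centerpoints).** Every finite set in $\mathbb R^d$ has a point in its convex hull such that each closed halfspace containing that point contains at least a $1/(d+1)$ fraction of the set (Rado, 1946). The learner predicts such a point for the remaining candidates. It lies in $\Theta$ by convexity.

After a mistake, the learner deletes the candidates with $g\le0$. By (2), this deletes at least a $1/(d+1)$ fraction and keeps the candidate with the sign pattern of $\theta^*$. Hence $1\le(2m+1)^{d^2}e^{-K/(d+1)}$. ∎

**Remark A.1 (The ball and the simplex).** Apply the margin estimates of Kitaoka (2026) to the states $\{0,g\}$ with $g$ as in (2). They give $\bar\theta\in\Theta$ with $g(\bar\theta)\ge\gamma$ for all these $g$, where $\gamma=d^{-1}(2m\sqrt d)^{-(d-1)}$. For the exchange vectors of M$^\natural$-convex sets they give $\gamma=\Omega(d^{-2})$.

Let $L$ bound $\|g\|_2$ and let $D$ be the diameter of $\Theta$. No cut removes any point of $\bar\theta+\frac{\gamma}{2LD}(\Theta-\bar\theta)$. If the learner predicts the center of gravity of the remaining set, each cut removes at least a $1/e$ fraction of its volume (Grünbaum, 1960). Thus $K=O(d\log(2LD/\gamma))$, which gives the second column of Table 1.

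## Appendix B. Analysis of the construction

### Proof of Lemma 4.1

Each seal takes the value $\varepsilon^{2n+1}$, which proves (1).

The sum over $k$ in $E_i$ lies in $[0,(n+1)^q-1]$. Hence $E_{i+1}\ge E_i+1$ and $z_{i+1}\le z_i/B$. Since $\omega$ extends $h$, the subtraction in $r_i^\pm$ removes exactly the terms of $y^\pm_{k-i}$ with column index below $i$. The terms with column index above $i$, together with $z_n/B$, have a positive sum of at most
$$z_i\left(\frac{N-1}{B-1}+\frac1B\right)<\frac{z_i}4.$$
Therefore $r_i^\pm=(a^\pm_{k,i}+\eta_i^\pm)z_i$ with $0<\eta_i^\pm<1/4$, and
$$
\begin{aligned}
f^+_{i,p,c}&=\big(Q(\pi_{k,i}-p)+\kappa_{k,i}-c+\eta_i^+\big)z_i,\\
f^-_{i,p,c}&=\big(Q(\pi_{k,i}-p)+c-1-\kappa_{k,i}+\eta_i^-\big)z_i.
\end{aligned}\tag{3}
$$
Statements (2) and (3) of the lemma follow. ∎

### Proof of Lemma 4.2

**Step 1 (scenarios that extend the history).** Put
$$F=\sum_{i\in I}\lambda_i\Gamma_{i,p},\qquad \log_B\lambda_i=i(n+1)^q+\sum_{j<k}\pi_{j,i}(n+1)^{q-j}.$$
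The positive numbers $\lambda_i$ depend only on $h$, so $F$ is a fixed linear form.

Let $\omega$ extend $h$. Adding the two equations in (3) gives
$$\Gamma_{i,p}=\big(2Q(\pi_{k,i}-p)-1+\eta_i^++\eta_i^-\big)z_i.$$
This is always at most $2Nz_i$, and it is at most $-z_i/2$ when $\pi_{k,i}\le p$. Also,
$$\lambda_iz_i=B^{-t_i},\qquad t_i=\sum_{j\ge k}\pi_{j,i}(n+1)^{q-j}.$$

Let $i_0\in I$ have the smallest rank in stage $k$. The $n-p+1$ ranks in $I$ are distinct, so $\pi_{k,i_0}\le p$. The leading digit of $t_i$ in base $n+1$ is $\pi_{k,i}$, so $t_i\ge t_{i_0}+1$ for every other $i\in I$. Consequently
$$F(\theta(\omega))\le B^{-t_{i_0}}\left(-\frac12+\frac{2nN}B\right)<0.$$

There are finitely many choices of $h,p,I,\omega$, and the values of $F$ do not involve $\varepsilon$. Hence there are $\alpha,\beta>0$, independent of $\varepsilon,h,p,I$, such that $F(\theta(\omega))\le-\alpha$ when $\omega$ extends $h$, and $F(\theta(\omega))\le\beta$ for every $\omega$.

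**Step 2 (the seals exclude the other scenarios).** Write $\theta=\mathbb E\,\theta(\omega)$ for some distribution on scenarios, and assume $\varepsilon\le1/(2N)$. Fix $j<k$, and let $U$ be the value of $u_j$ prescribed by $h$.

We have $(N-1)\varepsilon/(1-\varepsilon)<1/2$, so $0<U<1/2$. The digits $a^+_{j,i}$ determine the outcome of stage $j$. By considering the first differing digit, we see that every other outcome has $|u_j-U|\ge\varepsilon^n/2$.

Since the two seals are nonnegative at $\theta$,
$$\mathbb Eu_j\ge U-\varepsilon^{2n+1},\qquad \mathbb Eu_j^2\le U^2+\varepsilon^{2n+1}.$$
Thus
$$\mathbb E(u_j-U)^2\le(1+2U)\varepsilon^{2n+1}\le2\varepsilon^{2n+1}.$$
By Markov's inequality, the outcome of stage $j$ differs from that in $h$ with probability at most $8\varepsilon$.

**Step 3 (choice of $\varepsilon$).** By Step 2, $\omega$ fails to extend $h$ with probability at most $8q\varepsilon$. Step 1 then gives
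$$F(\theta)\le-\alpha+8q\varepsilon(\alpha+\beta),$$
which is negative for small $\varepsilon$. Some $\Gamma_{i,p}(\theta)$ with $i\in I$ is therefore negative. ∎

### Proof of Proposition 4.3

**Step 1 (the adversary).** The adversary runs stages $k=1,\dots,q$, each consisting of phases $p=1,\dots,n$. It keeps the history $h$ of completed stages and the set $I$ of columns not yet ranked in the current stage. Thus $|I|=n-p+1$. At the start of each phase it sets $J_i=\{0,\dots,Q-1\}$ for every $i\in I$.

Given a prediction $\hat\theta$, it presents a seal of $h$ that is negative at $\hat\theta$, if there is one. Otherwise Lemma 4.2 gives $i\in I$ with $\Gamma_{i,p}(\hat\theta)<0$. For every $c$, at least one of $f^\pm_{i,p,c}$ is then negative at $\hat\theta$. There are two cases.

- If $|J_i|>1$, let $c$ be the least element of the upper half of $J_i$. The adversary presents a negative form among $f^\pm_{i,p,c}$. It keeps the upper half of $J_i$ if it presented $f^+$, and the lower half otherwise.
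- If $|J_i|=1$, it presents a negative form among $f^\pm_{i,p,1}$.

The phase ends as soon as all the intervals are singletons. The column whose interval was the last to become a singleton receives rank $p$ and the key in that interval, and it leaves $I$.

**Step 2 (validity).** Stop after any number of rounds. If a phase is unfinished, some $i\in I$ has $|J_i|>1$. Give it rank $p$ and any key in $J_i$. Complete the scenario $\omega$ arbitrarily.

All presented seals are valid by Lemma 4.1(1). Consider any phase $p$. The column that received rank $p$ was used in that phase only in the first case above, and its key lies in every half that was kept. Its cuts are valid by Lemma 4.1(3). Every other column used in that phase has rank greater than $p$, so its cuts are valid by Lemma 4.1(2). Each cut is negative at the prediction of its round, so every round is a mistake.

**Step 3 (length).** Phase $p$ requires $\ell$ halvings for each of $n-p+1$ columns. The adversary can therefore continue for at least $q\ell n(n+1)/2$ rounds. ∎

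## Appendix C. Reduction of the coefficients (proof of Theorem 5.2)

**Step 1 (parameters).** Set
$$b=\left\lceil\frac{\log d}{\log(m+1)}\right\rceil,\quad R=(m+1)^b,\quad \ell=\lfloor\log_2R\rfloor,\quad n=\left\lfloor\frac d{44b}\right\rfloor,\quad q=\left\lfloor\frac d8\right\rfloor.$$
For $d\ge500$ we have $44b\le44(\log_2d+1)\le d$, so $n\ge1$. Since $n+1\le d\le R$ and $Q\le R$, we have $nN^2<R^5=(m+1)^{5b}$.

**Step 2 (embedding).** Replace each $z$ or $v$ coordinate $\xi$ by the $5b$ coordinates
$$\xi,\ (m+1)\xi,\ \dots,\ (m+1)^{5b-1}\xi.$$
Expand the absolute value of its coefficient in base $m+1$, keeping the sign. Every cut then becomes a vector with entries in $\{-m,\dots,m\}$ and with the same values as before.

The number of coordinates is
$$2(n+q-1)+2q+5b(3n+1)\le4q+22bn\le d.$$
Pad with zeros to dimension $d$. Divide each embedded $\theta(\omega)$ by its coordinate sum, and let $\Theta$ be the convex hull of the results. Every point of $\Theta$ is a positive multiple of an embedded point of $P$, and conversely. Such scaling preserves the signs of cuts, so Proposition 4.3 applies to $\Theta$.

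**Step 3 (the count).** Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
$$K\ge\frac{q\ell n^2}2\ge\frac12\cdot\frac d{16}\cdot\frac{b\log_2(m+1)}2\cdot\frac{d^2}{88^2b^2},$$
which is (1). ∎

## Appendix D. Randomized learners (proof of Theorem 5.3)

**Part 1.** Use the candidates of Appendix A. In every round, predict a fresh uniformly random remaining candidate. Then delete all candidates for which $x^t$ is not the unique optimum, whether or not a mistake occurred.

If a fraction $\rho_t$ is deleted, the probability of a mistake is at most $\rho_t$. The candidate with the sign pattern of $\theta^*$ survives. Hence
$$\mathbb EK\le\sum_t-\log(1-\rho_t)\le d^2\log(2m+1).$$

**Part 2.** Here $b=1$, so $n$ and $q$ are both $\Omega(d)$. Set all keys to zero and draw the $q$ permutations independently and uniformly. By averaging, it suffices to prove $\mathbb EK\ge qn(n-1)/4$ for each fixed value of the learner's random bits. We say that a prediction *fails* $g$ if the oracle returns $g_-$ on $\{g_+,g_-\}$.

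**Step 1 (a list of valid cuts).** Go through the stages and their phases in order. For phase $p$ of stage $k$, list $f^+_{i,p,1}$ and $f^-_{i,p,1}$ for every $i$ with $\pi_{k,i}>p$, in increasing order of $i$. After each stage except the last, list its two seals. Call the resulting list $g_1,\dots,g_H$. All these cuts are valid by Lemma 4.1.

**Step 2 (a fixed sequence).** Put $K_0=qn^2$. Let $W_1=(g_1)$, and let $W_j$ consist of $K_0$ copies of $W_{j-1}$ followed by $g_j$. Present $K_0$ copies of $W_H$.

Suppose that fewer than $K_0$ mistakes precede an occurrence of $g_j$. One of the $K_0$ copies of $W_{j-1}$ immediately before it contains no mistake. During that copy the prediction is constant and fails none of $g_1,\dots,g_{j-1}$. It therefore stays unchanged until $g_j$ arrives.

Thus each of the first $K_0$ mistakes occurs at the first cut of the list that the current prediction fails. By the same argument, if $K<K_0$, the final prediction fails no cut. An SGS learner retains nothing from the other rounds, so its predictions depend only on the cuts at which it made mistakes.

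**Step 3 (deferred decisions).** We can find the first failed cut by scanning the list while revealing the permutations only as needed. In phase $p$ of stage $k$, consider in order the columns not ranked below $p$. If the prediction fails one of $f^\pm_{i,p,1}$, ask whether $\pi_{k,i}=p$. The answer "no" ends the scan and identifies a mistake. A failed seal also ends the scan.

If the scan passes through a phase, Lemma 4.2 shows that a question was asked in it, and the answer was "yes". So the column of rank $p$ is known before the next phase is examined. The scans, and hence the predictions, are therefore determined by the answers received.

If $K<K_0$, the scan of the final prediction resolves every phase. Otherwise, stop after $K_0$ mistakes and resolve the remaining phases in order by arbitrary questions. Let $Z$ count the distinct questions answered "no". Each scan contains at most one such answer, and $Z\le K_0$. Hence $K\ge Z$ in both cases.

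Until it is found, the column of rank $p$ is uniform among the untested columns not ranked below $p$. Phase $p$ therefore contributes at least $(n-p)/2$ to $\mathbb EZ$. Summing gives $\mathbb EK\ge qn(n-1)/4$. ∎

## Appendix E. Proofs of the bounds by problem class

### Proof of Theorem 6.1

**Step 1 (the instance).** Apply Theorem 5.2 in dimension $d'=\lfloor(d-1)/2\rfloor$. Use variables $(x_0,x,x')\in\mathbb Z^{1+2d'}$ and weights $(0,\theta/2,\theta/2)$. Let $A$ have the rows
$$\pm x_0,\qquad \pm(x_i-cx_0),\qquad \pm(x'_i+cx_0)\qquad(1\le i\le d',\ 0\le c\le m),$$
where $c$ is an integer. If $d$ is even, add one more variable of type $x_i$ with weight zero and keep it at zero.

For a cut $g$, impose $0\le x_0\le1$, $x=x_0g_+$ and $x'=-x_0g_-$. Make the other rows redundant by choosing large right-hand sides. The integer solutions are $0$ and $(1,g_+,-g_-)$, whose objective values differ by $g(\theta)/2$. The lower bound carries over.

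**Step 2 (the Graver norm).** After negating the columns $x'_i$, all variables other than $x_0$ are of the same type. Kernel vectors of $[A\mid\mathrm{Id}]$ have the form $(x,-Ax)$, where $x$ now denotes the whole variable vector. If $x_0=0$, a minimal such vector has $x=\pm e_i$, and its norm is $1$.

Otherwise we may assume $x_0\ge1$. Let $\bar x_0=1$, and let $\bar x_i$ be $\lfloor x_i/x_0\rfloor$ truncated to $[0,m]$. For $0\le c\le m$,
$$
\begin{aligned}
\bar x_i>c&\ \Longrightarrow\ x_i-cx_0\ge x_0(\bar x_i-c)\ge\bar x_i-c,\\
\bar x_i<c&\ \Longrightarrow\ x_i-cx_0\le x_0(\bar x_i+1-c)-1\le\bar x_i-c.
\end{aligned}
$$
Hence $(\bar x,-A\bar x)\sqsubseteq(x,-Ax)$. Minimality forces equality, and the entries of $(\bar x,-A\bar x)$ have absolute value at most $m$. So $C_g\le m$.

For $m=1$, the entries of the matrix lie in $\{0,\pm1\}$, and each row has at most one $1$ and at most one $-1$. Such a matrix is totally unimodular, and negating columns preserves this property. ∎

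### Proof of Theorem 6.2

**Part 1.** We adapt the simple learner of Oki and Sakaue (2026). After a mistake, the exchange axiom gives $g=e_i-e_j$ such that $x^t-g$ and $\hat x^t+g$ are feasible. The index $0$ is needed only in the M$^\natural$-convex case. Thus (2) holds.

The learner records $g$ and predicts any point of $\Theta$ at which all recorded forms are positive. Such a point exists, since $\theta^*$ is one. By (2), neither $g$ nor $-g$ was recorded earlier. Each mistake therefore uses a new pair $\{i,j\}$.

**Part 2.** Let $n=\lceil d/2\rceil$ and $B=2n+1$. For each permutation $\pi$, form the vector with coordinates
$$\xi_i=B^{-\pi_i}\quad(1\le i\le n),\qquad \tau_p=2B^{-p-1}\quad(1\le p<n),$$
padded with zeros. These vectors have the same coordinate sum, so one rescaling puts their convex hull inside the simplex.

If $|I|=n-p+1$, every point of the hull satisfies $\sum_{i\in I}\xi_i\ge B^{-p}>n\tau_p$. Hence some $i\in I$ has $\tau_p-\xi_i<0$.

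In phase $p=1,\dots,n-1$, let $I$ be the set of unranked columns. The adversary presents a form $\tau_p-\xi_i$ with $i\in I$ that is negative at the prediction. Once $n-p$ distinct columns have been used, it gives rank $p$ to the remaining column and starts the next phase. If play stops during a phase, it gives rank $p$ to any unused column of $I$ and completes the permutation arbitrarily.

Every column used in phase $p$ has rank greater than $p$, so $\xi_i\le B^{-p-1}<\tau_p$ and its cut is valid. The adversary forces at least $\sum_p(n-p)=\binom n2$ mistakes. Each action set is a pair of unit vectors, which is M-convex. ∎
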